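# AN ELEMENTARY PROOF OF THE RATES OF CONVERGENCE OF A GAP FUNCTION SAMPLE AVERAGE APPROXIMATION METHOD UNDER MOMENT CONDITIONS

Claude

*Autonomous unpublished manuscript*

**Abstract:** Zhao, Chen and Yang gave rates of convergence for the sample average approximation of stochastic multiobjective problems with Lipschitz objectives on a compact set. Their proofs rest on limit theorems in Banach spaces. We give a short, self-contained proof that uses only real random variables. When the objectives and their Lipschitz moduli have second moments, a single inequality yields both the almost sure rate, with the best constant for the gap function, and the rate in mean. The original statements print only first moments. We show by examples that these two rates for the solutions are then false, so that a correction is unavoidable. The consistency results, the results on optimal values, and the tail bounds under a moment of order $s>2$ are proved under the hypotheses as printed.

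**Key words:** *stochastic multiobjective optimization, gap function, sample average approximation, law of the iterated logarithm, supermartingale*

**Mathematics Subject Classification:** *90C15, 90C29, 60F15*

## 1 Introduction

Many decision problems have several competing objectives, each of which is an expectation that can only be estimated from data. It is then important to know how quickly the solutions computed from a sample approach the true ones.

We study the problem

$$\min_{x\in X}\ F(x)=(F_1(x),\dots,F_m(x)),\qquad F_i(x)=\mathbb E[f_i(x,\xi)], \tag{1.1}$$

where $X\subset\mathbb R^n$ is nonempty, compact and convex, $\xi$ is a random vector with values in $\Xi$, and each $f_i(x,\cdot)$ is measurable. For independent copies $\xi_1,\xi_2,\dots$ of $\xi$, its sample average approximation is

$$\min_{x\in X}\ (f_{1,N}(x),\dots,f_{m,N}(x)),\qquad f_{i,N}(x)=\frac1N\sum_{j=1}^N f_i(x,\xi_j). \tag{1.2}$$

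Fliege and Xu [8] and Bonnel and Collonge [4] analyze (1.2) through scalarization. Zhao, Chen and Yang [18] use a gap function $\theta$ instead. Their main result [18, Theorems 4.4 and 7.1] concerns weakly Pareto optimal points $x_N$ of (1.2). Let $\sigma^2$ be the supremum of the variances of the $f_i(x,\xi)$, and let $b_N=\sqrt{2\log\log N/N}$ for $N\ge16$. The result says that, for every $\epsilon>0$, almost surely for all large $N$,

$$\theta(x_N)\le 4(1+\epsilon)\sigma b_N,\qquad \operatorname{dist}^2(x_N,\mathrm{WSol}(F,X))\le\frac4{\mu\nu}(1+\epsilon)\sigma b_N. \tag{1.3}$$

Here $\mathrm{WSol}(F,X)$ is the weakly Pareto set of (1.1), and the second inequality assumes the error bound (2.2) below. Companion theorems give rates in mean and in probability.

The probabilistic estimates in [18] are quoted from Banholzer, Fliege and Werner [1]. These authors derive them from laws of the iterated logarithm in Banach spaces, in particular that of Kuelbs [11], and from a Fuk–Nagaev inequality in Banach spaces [7]. Nguyen, Westerhout and Guo [13] obtain the order $b_N$ for VC-subgraph classes by quoting Yukich's law of the iterated logarithm for empirical processes. Closest to our method are Oliveira and Thompson [14], who combine chaining with self-normalization at a fixed sample size, and Howard, Ramdas, McAuliffe and Sekhon [10], who derive upper laws of the iterated logarithm from supermartingales.

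In this paper, we prove (1.3) and its companions without quoting any law of the iterated logarithm, central limit theorem or empirical process inequality. Beyond basic integration, we use the scalar strong law of large numbers, the first Borel–Cantelli lemma, and Ville's inequality [17]: *a nonnegative supermartingale with $M_0=1$ satisfies $\mathbb P(\sup_N M_N\ge a)\le 1/a$ for all $a>0$.*

The ingredients are known. The supermartingale is due to Delyon [6], who refined one of Bercu and Touati [3]. The geometric grid of parameters goes back to Darling and Robbins [5], and chaining is classical [16]. The simplification comes from using the same supermartingale, with the same parameter, at every point and every link of the chain. One random variable with an exponential tail then controls all points and all sample sizes (Lemma 4.1). The almost sure rate and the rate in mean follow from two choices of the parameter.

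One hypothesis of [18] has to be corrected. The results quoted from [1] require second moments, which we list as (A3), whereas [18] prints only the first moment conditions (A1)–(A2). We use (A3) only for those convergence theorems that are false as printed:

| Statement in [18] | Hypotheses used here | Proved in |
|---|---|---|
| Theorems 3.2–3.4 | as printed | Section 3 |
| Theorems 4.2, 5.3, 6.2(i), Proposition 6.1 | as printed | Remark 3.3 |
| Theorems 6.2(ii), 7.4(ii), the limit in 7.3 | as printed | Sections 6 and 7 |
| Theorems 4.4, 5.5, 7.1, 7.4(i), the rate in 7.3 | (A3) added | Sections 4, 5 and 7 |

Section 8 gives counterexamples to the printed form of every statement in the last row.

## 2 Stochastic Optimization Reformulation

We use the following assumptions, for $i=1,\dots,m$.

(A1) $\mathbb E|f_i(x_0,\xi)|<\infty$ for some $x_0\in X$.

(A2) There is a measurable $\kappa_i\ge0$ with $\mathbb E[\kappa_i(\xi)]<\infty$ such that, almost surely, $|f_i(x,\xi)-f_i(y,\xi)|\le\kappa_i(\xi)\|x-y\|$ for all $x,y\in X$.

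(A3) $\mathbb E[f_i(x_0,\xi)^2]<\infty$ and $\mathbb E[\kappa_i(\xi)^2]<\infty$.

Assumptions (A1)–(A2) are in force throughout. We discard the null set in (A2), so that all $F_i$ and $f_{i,N}$ are finite and Lipschitz on $X$.

For a function $h$ on $\Xi$, write $\mathbb Eh=\mathbb E[h(\xi)]$ and $P_Nh=\frac1N\sum_{j\le N}h(\xi_j)$. Put

$$g_{i,x}=f_i(x,\cdot)-F_i(x),\qquad L=\max_i(\kappa_i+\mathbb E\kappa_i),\qquad \Delta_N=\max_i\sup_{x\in X}|P_Ng_{i,x}|.$$

Then $|g_{i,x}-g_{i,y}|\le L\|x-y\|$ and $\sigma^2=\max_i\sup_x\mathbb Eg_{i,x}^2$. Under (A3), both $\sigma$ and $\mathbb EL^2$ are finite.

**Definition 2.1.** A point $x\in X$ is *weakly Pareto optimal* for (1.1) if no $y\in X$ satisfies $F_i(y)<F_i(x)$ for all $i$. The *gap function* [12, 15] is

$$\theta(x)=\max_{y\in X}\min_i\,\{F_i(x)-F_i(y)\}. \tag{2.1}$$

Replacing $F_i$ by $f_{i,N}$ defines weak Pareto optimality and the gap function $\theta_N$ for (1.2).

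The method of [18] replaces (1.1) and (1.2) by the minimization of $\theta$ and $\theta_N$ over $X$. We denote the optimal values by $\theta^*$ and $\theta_N^*$. The *error bound condition*, with constants $\mu,\nu>0$, is

$$\operatorname{dist}^2(x,\mathrm{WSol}(F,X))\le\frac2{\mu\nu}\theta(x)\qquad\text{for all }x\in X. \tag{2.2}$$

For completeness we prove the sufficient condition given in [15] and [18, Theorem 2.4].

**Proposition 2.2.** *Suppose that each $f_i(\cdot,\xi)$ is almost surely convex on $X$, and is strongly convex with modulus $\mu$ on an event of probability at least $\nu$. Then (2.2) holds.*

*Proof.* Integrating the convexity inequalities shows that each $F_i$ is strongly convex with modulus $\mu\nu$. Hence so is $\psi(y)=\max_i\{F_i(y)-F_i(x)\}$. Its minimizer $y^*$ over $X$ is weakly Pareto optimal, since decreasing every $F_i$ would decrease $\psi$. By strong convexity, $\theta(x)=\psi(x)-\psi(y^*)\ge\frac{\mu\nu}2\|x-y^*\|^2$. □

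## 3 Convergence of Optimal Values and Optimal Solutions

From now on, $x_N$ is any measurable choice of a minimizer of $\theta_N$ over $X$.

**Lemma 3.1.** *Under (A1)–(A2), we have $\theta^*=\theta_N^*=0$. The minimizers of $\theta$ and $\theta_N$ are exactly the weakly Pareto optimal points of (1.1) and (1.2), respectively. Moreover,*

$$0\le\theta(x_N)\le\sup_{x\in X}|\theta(x)-\theta_N(x)|\le2\Delta_N. \tag{3.1}$$

*Proof.* Taking $y=x$ in (2.1) gives $\theta\ge0$. By definition, $\theta(x)>0$ exactly when $x$ is not weakly Pareto optimal. A minimizer of $F_1$ is weakly Pareto optimal, so $\theta^*=0$. The same argument applies to $\theta_N$. Finally, replacing $F_i$ by $f_{i,N}$ changes each difference in (2.1) by at most $2\Delta_N$, and $\theta_N(x_N)=0$. □

Fix finite sets $X_1\subset X_2\subset\dots\subset X$ with $|X_k|=O(2^{nk})$ such that each $x\in X$ is within $2^{-k}$ of a point $\pi_kx\in X_k$. To obtain $X_k$, take a grid of cubes of diameter $2^{-k}$ and add to the previous set one point of $X$ from each cube that meets $X$. Put

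$$A_k=\{\pm g_{i,y}:\ i\le m,\ y\in X_k\}.$$

Comparing $x$ with $\pi_kx$ gives

$$\Delta_N\le\max_{h\in A_k}P_Nh+2^{-k}P_NL. \tag{3.2}$$

**Theorem 3.2.** *Under (A1)–(A2), almost surely $\theta_N\to\theta$ uniformly on $X$, $\theta(x_N)\to0$, and every accumulation point of minimizers of the $\theta_N$ belongs to $\mathrm{WSol}(F,X)$.*

*Proof.* By (3.2) and the strong law, almost surely $\limsup_N\Delta_N\le2^{-k}\mathbb EL$ for every $k$. Thus $\Delta_N\to0$. Now use (3.1) and the continuity of $\theta$. □

**Remark 3.3.** Since $\theta_N^*-\theta^*=0$, all bounds on optimal values in [18] hold trivially. These are Theorems 4.2, 5.3 and 6.2(i), Proposition 6.1, and inequality (6.1) of that paper. Likewise, [18, Theorem 3.3(ii)] is (2.2) at $x=x_N$. Only the rates for the solutions remain to be proved.

## 4 Almost Sure Rates of Convergence of Optimal Solutions

For square integrable $h$, let $Q_N(h)=\frac13P_Nh^2+\frac23\mathbb Eh^2$. Set

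$$\epsilon_k=3\cdot2^{-k},\qquad V_{N,k}=\max_{h\in A_k}Q_N(h)+\epsilon_kQ_N(L).$$

**Lemma 4.1.** *Under (A1)–(A3), there is a constant $D>0$ with the following property. For each $\lambda>0$ there is a random variable $W_\lambda\ge0$ such that $\mathbb P(W_\lambda>t)\le e^{-t}$ for $t\ge0$, and*

$$\Delta_N\le\frac\lambda2V_{N,k}+\frac{(1+\epsilon_k)W_\lambda+6Dk}{\lambda N}\qquad\text{for all }N,k\ge1. \tag{4.1}$$

*Proof.* We start from Delyon's inequality

$$e^{z-z^2/6}\le1+z+z^2/3,\qquad z\in\mathbb R.$$

It holds because $\log(1+z+z^2/3)-z+z^2/6$ vanishes at $0$ and has derivative $z^3/(9+9z+3z^2)$, which has the sign of $z$. If $\mathbb Eh=0$ and $\mathbb Eh^2<\infty$, it gives $\mathbb Ee^{\lambda h-\lambda^2h^2/6}\le e^{\lambda^2\mathbb Eh^2/3}$. Therefore

$$M_N(h)=\exp\Big(\lambda NP_Nh-\frac{\lambda^2N}2Q_N(h)\Big),\qquad M_0(h)=1,$$

is a product of independent positive factors of mean at most one, and hence a supermartingale.

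We apply this to $A_k$ and to the difference quotients

$$B_k=\Big\{\frac{g_{i,y}-g_{i,y'}}{\|y-y'\|}:\ i\le m,\ y,y'\in X_k,\ y\ne y'\Big\}.$$

Since $|A_k\cup B_k|=O(4^{nk})$, we can choose $D>0$ with $\sum_k|A_k\cup B_k|e^{-Dk}\le1$. Define

$$W_\lambda=\sup\big\{(\log M_N(h)-Dk)_+:\ N,k\ge1,\ h\in A_k\cup B_k\big\}.$$

Ville's inequality and a union bound give $\mathbb P(W_\lambda>t)\le e^{-t}$. The sets $A_k$ and $B_k$ are symmetric, so the definition of $W_\lambda$ gives

$$|P_Nh|\le\frac\lambda2Q_N(h)+\frac{W_\lambda+Dk}{\lambda N}\qquad\text{for }h\in A_k\cup B_k. \tag{4.2}$$

For $x\in X$, continuity yields

$$P_Ng_{i,x}=P_Ng_{i,\pi_kx}+\sum_{l>k}P_N(g_{i,\pi_lx}-g_{i,\pi_{l-1}x}).$$

The $l$th difference is either zero or a function $h\in B_l$ multiplied by $\|\pi_lx-\pi_{l-1}x\|\le\epsilon_l$. Such an $h$ satisfies $|h|\le L$, so $Q_N(h)\le Q_N(L)$. Apply (4.2) to every term. Since $\sum_{l>k}\epsilon_l=\epsilon_k$ and $\sum_{l>k}l\epsilon_l=(k+2)\epsilon_k\le5k$, we obtain (4.1). □

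**Theorem 4.2.** *Under (A1)–(A3), for every $\epsilon>0$, almost surely*

$$|\theta(x_N)-\theta^*|\le2\Delta_N\le2(1+\epsilon)\sigma b_N\qquad\text{for all large }N.$$

*Proof.* The first inequality is (3.1). If $\sigma=0$, then every $h\in\bigcup_kA_k$ vanishes almost surely, and $\Delta_N=0$ by (3.2). So let $\sigma>0$, and fix $k\ge1$ and $q>1$.

Since $\sum_r r^{-q}<\infty$, the Borel–Cantelli lemma shows that almost surely $W_{q^{-r}}\le q\log r$ for all large integers $r$. By the strong law, almost surely $\lim_NV_{N,k}\le\sigma^2+\epsilon_k\mathbb EL^2$.

Use (4.1) with $\lambda=q^{-r}$, where the integer $r=r(N)$ is defined by

$$q^{-r}\le b_N/\sigma<q^{1-r}.$$

Then $r\sim\log N/(2\log q)$, so $\log r\sim\log\log N=Nb_N^2/2$. Consequently, almost surely,

$$\limsup_{N\to\infty}\frac{\Delta_N}{b_N}\le\frac{\sigma^2+\epsilon_k\mathbb EL^2}{2\sigma}+\frac{(1+\epsilon_k)q^2\sigma}2.$$

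Take $q=1+1/k$ and let $k\to\infty$. The right side tends to $\sigma$. □

**Remark 4.3.** Theorem 4.2 halves the constant in [18, Theorem 4.4], and the factor $2$ cannot be lowered. Take $X=[0,1]$, $f_1=x$ and $f_2=x(1-x)+\xi(1-2x)$, where $\xi=\pm1$ with equal probabilities. Then $\sigma=1$.

When the sample mean $\bar\xi_N$ lies in $(0,\frac12)$, the point $x_N=1-2\bar\xi_N$ is weakly Pareto optimal for (1.2), because $f_{2,N}(y)-f_{2,N}(x_N)=y(x_N-y)\ge0$ for $0\le y<x_N$. Taking $y=0$ in (2.1) gives $\theta(x_N)\ge2\bar\xi_N(1-2\bar\xi_N)$. Khinchin's law $\limsup\bar\xi_N/b_N=1$, which we use only in this remark, now gives $\limsup\theta(x_N)/b_N\ge2$ almost surely.

## 5 Rates of Convergence of Optimal Solutions in Mean

**Theorem 5.1.** *Under (A1)–(A3),*

$$\mathbb E|\theta(x_N)-\theta^*|\le2\,\mathbb E\Delta_N=O(N^{-1/2})=o(b_N).$$

*Proof.* Take $k=1$ and $\lambda=N^{-1/2}$ in (4.1). Then use $\mathbb EW_\lambda\le1$ and $\mathbb EV_{N,1}\le|A_1|\sigma^2+\epsilon_1\mathbb EL^2$. □

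**Remark 5.2.** This contains [18, Theorem 5.5] with (A3) added. The order $N^{-1/2}$ of $\mathbb E\Delta_N$ is well known in empirical process theory [16]. Here it needs no separate argument.

## 6 Rates of Convergence of Optimal Solutions in Probability

This section does not use (A3). Let $K_s=\max_i\mathbb E[\sup_x|g_{i,x}|^s]$. The proof is a truncation in the manner of Fuk and Nagaev [9]. For a single random variable the rate is classical [2].

**Theorem 6.1.** *Suppose that (A1)–(A2) hold and that $K_s<\infty$ for some $s>2$. Then, for every $\delta>0$,*

$$\mathbb P\big(|\theta(x_N)-\theta^*|\ge2\delta\big)\le\mathbb P(\Delta_N\ge\delta)=o(N^{1-s}).$$

*Proof.* Let $G=\max_i\sup_x|g_{i,x}|$, so that $\mathbb EG^s<\infty$ and $\sigma<\infty$. For $N\ge2$ put

$$k=\lceil s\log_2N\rceil,\qquad\eta=\frac{\delta}{4s(n+1)},\qquad\lambda=\frac{\log N}{2\eta N},\qquad\bar h=\min\{h,\eta N\}.$$

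By (3.2),

$$\mathbb P(\Delta_N\ge\delta)\le N\,\mathbb P(G>\eta N)+\mathbb P\Big(2^{-k}P_NL\ge\frac\delta2\Big)+\sum_{h\in A_k}\mathbb P\Big(P_N\bar h\ge\frac\delta2\Big).$$

The first term is at most $\eta^{-s}N^{1-s}\mathbb E[G^s1_{\{G>\eta N\}}]=o(N^{1-s})$. The second is $O(N^{-s})$ by Markov's inequality.

For $h\in A_k$ we have $\mathbb E\bar h\le0$, $\mathbb E\bar h^2\le\sigma^2$ and $e^{\lambda\bar h}\le\sqrt N$. Taylor's bound $e^z\le1+z+\frac12z^2\max\{1,e^z\}$ gives $\mathbb Ee^{\lambda\bar h}\le\exp(\lambda^2\sigma^2\sqrt N/2)$. Hence, by Markov's inequality,

$$\mathbb P\Big(P_N\bar h\ge\frac\delta2\Big)\le\exp\Big(-\frac{\lambda N\delta}2+\frac{\lambda^2\sigma^2N^{3/2}}2\Big)=(1+o(1))N^{-s(n+1)}.$$

Since $|A_k|=O(N^{ns})$, the sum is $O(N^{-s})$. □

**Remark 6.2.** It follows that for any $\delta,c>0$ there is $N^*$ such that

$$\mathbb P\big(|\theta(x_N)-\theta^*|\ge4\delta\big)\le\frac{cK_s}{N^{s-1}(\delta/2)^s}\qquad\text{for }N\ge N^*.$$

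(If $K_s=0$, then $\Delta_N=0$ almost surely.) This is the bound for solutions in [18, Theorem 6.2(ii)], without its additional exponential term. As in [18], $\delta$ is fixed before $N^*$ is chosen.

## 7 Rates of Convergence of the Weakly Pareto Optimal Points of (1.2)

**Theorem 7.1.** *Suppose that (A1)–(A2) and (2.2) hold. Let $x_N$ be a measurable choice of a weakly Pareto optimal point of (1.2), and let $d_N=\operatorname{dist}(x_N,\mathrm{WSol}(F,X))$. Then $d_N^2\to0$ almost surely and in mean. Moreover, the following hold for any fixed $\epsilon,\delta,c>0$.*

(i) *Under (A3), almost surely $d_N^2\le\frac4{\mu\nu}(1+\epsilon)\sigma b_N$ for all large $N$.*

(ii) *Under (A3), $\mathbb E[d_N^2]=O(N^{-1/2})=o(b_N)$, and $\mathbb P(d_N^2\ge\delta)\le\frac{4\epsilon b_N}{\delta\mu\nu}$ for all large $N$.*

(iii) *If $K_s<\infty$ for some $s>2$, then for all large $N$,*

$$\mathbb P(d_N^2\ge\delta)\le\frac{cK_s}{N^{s-1}(\delta\mu\nu/8)^s}.$$

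*Proof.* By Lemma 3.1 and (2.2),

$$d_N^2\le\frac2{\mu\nu}\theta(x_N)\le\frac4{\mu\nu}\Delta_N.$$

The two limits follow from Theorem 3.2 and the boundedness of $X$. Part (i) follows from Theorem 4.2, part (ii) from Theorem 5.1 and Markov's inequality, and part (iii) from Theorem 6.1 as in Remark 6.2. □

**Remark 7.2.** Part (i) completes the proof of (1.3) under (A1)–(A3). Part (ii) gives the rates in [18, Theorems 7.3 and 7.4(i)] under the same assumptions. Part (iii) implies [18, Theorem 7.4(ii)] as printed.

## 8 Examples on the Moment Conditions

The proofs above do not depend on this section. Its purpose is to show that (A3) cannot simply be omitted, even for strongly convex objectives.

**Example 8.1.** We construct a problem that satisfies (A1)–(A2), $\sigma<\infty$ and the hypotheses of Proposition 2.2, and for which the rates in [18, Theorems 4.4, 5.5, 7.1 and 7.3] fail. Its Pareto set runs along a curved part of the boundary, and rare samples push small pieces of it inward.

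Let $X=\{(u,v):1\le u\le2,\ u^2\le v\le4\}$ and $\rho(u,v)=v-u^2$. For integers $k\ge2$ put

$$a_k=1+\frac1k,\qquad w_k=\frac1{16k^4},\qquad\ell_k(u,v)=w_k-(u-a_k)^2-\rho(u,v).$$

Each $\ell_k$ is affine, and both $\ell_k$ and $\rho$ are $5$-Lipschitz on $X$. On $C_k=\{x\in X:\ell_k(x)>0\}$ we have $|u-a_k|<1/(4k^2)$ and $\rho<w_k$. Hence the $C_k$ are disjoint, and they meet the boundary of $X$ only where $\rho=0$.

Let $\mathbb P(\xi=k)=c_0k^{-18}$ for $k\ge2$, with $c_0$ the normalizing constant, and let

$$f_i((u,v),k)=\frac{u^3}3+\frac{v^2}2-i^2(u+v)+k^{13}\max\{\ell_k(u,v),0\},\qquad i=1,2.$$

These functions are strongly convex on $X$ with modulus $1$. Their Lipschitz moduli are $O(k^{13})$, so (A1)–(A2) hold. Since the $C_k$ are disjoint, $\sigma^2\le\sup_kc_0k^{-18}(k^{13}w_k)^2<\infty$.

For convex objectives, a point is weakly Pareto optimal exactly when it minimizes some convex combination of them. Here such a combination replaces $i^2$ by some $t\in[1,4]$. On $C_k$, the last term of the objectives averages to $\beta\ell_k$. For (1.1) we have $\beta=c_0k^{-5}$, and for (1.2) $\beta$ is $k^{13}$ times the relative frequency of $k$. An interior point of $C_k$ is therefore weakly Pareto optimal exactly when

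$$u^2=t-2a_k\beta,\qquad v=t+\beta\qquad\text{for some }t\in[1,4]. \tag{8.1}$$

In that case $\rho=(1+2a_k)\beta\le4\beta$. Thus, for each $k$, every $y\in\mathrm{WSol}(F,X)$ satisfies

$$\ell_k(y)\le0\quad\text{or}\quad\rho(y)\le4c_0k^{-5}. \tag{8.2}$$

Let $N=2^{24}l^{17}$ with an integer $l\ge2$, and let $E_l$ be the event that exactly one of $\xi_1,\dots,\xi_N$ lies in $[l,2l]$. Since $N\,\mathbb P(l\le\xi\le2l)$ has a finite positive limit, $\mathbb P(E_l)$ has a positive limit. On $E_l$, let $k$ be the value of that sample. Its coefficient in (1.2) is $\beta=k^{13}/N\in[2^{-20}w_k,\,w_k/8]$. The point

$$x_N=\big(a_k,\ a_k^2+(1+2a_k)\beta\big)$$

satisfies $\ell_k(x_N)\ge w_k/2$ and $\rho(x_N)\ge2^{-20}w_k$. It also satisfies (8.1) with $t=a_k^2+2a_k\beta$, so it is weakly Pareto optimal for (1.2). In all other cases, let $x_N$ be the minimizer of $f_{1,N}$.

Since $k^{-5}=o(w_k)$, (8.2) and the Lipschitz bounds show that $d_N$ is at least a constant multiple of $l^{-4}$ on $E_l$, for large $l$. By Proposition 2.2, there is then $c_1>0$ with

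$$2\theta(x_N)\ge d_N^2\ge c_1N^{-8/17}\qquad\text{on }E_l.$$

Now $N^{-8/17}/b_N\to\infty$, and $\mathbb P(E_l\text{ infinitely often})\ge\lim_l\mathbb P(E_l)>0$. So $\theta(x_N)/b_N$ and $d_N^2/b_N$ are unbounded with positive probability, and their expectations are unbounded too.

**Example 8.2.** Let $X=[-1,1]$ and $f_i(x,\xi)=x^2-2x\xi$ for all $i$, where $\xi$ is symmetric stable of index $5/4$. Then (A1)–(A2) and the hypotheses of Proposition 2.2 hold. We have $\mathrm{WSol}(F,X)=\{0\}$, and $x_N$ is the projection of the sample mean onto $X$. The sample mean has the law of $N^{-1/5}\xi$, and $\mathbb P(|\xi|\ge t)\sim c_2t^{-5/4}$ with $c_2>0$. Hence

$$\mathbb P(d_N^2\ge1)\sim c_2N^{-1/4},$$

which contradicts the printed form of [18, Theorem 7.4(i)].

## 9 Conclusions

The optimal values of the gap function problems are zero, and the gap of a sample solution is at most twice the uniform sampling error. For Lipschitz objectives with second moments, inequality (4.1) bounds that error both almost surely and in mean. Under a moment of order $s>2$, a truncation gives the tail bounds. This proves the convergence theorems of [18], with the moment hypothesis corrected where the printed one fails, and without probability theory in Banach spaces. We have not determined the weakest moment condition under which (1.3) holds.

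## References

[1] D. Banholzer, J. Fliege and R. Werner, On rates of convergence for sample average approximations in the almost sure sense and in mean, *Math. Program.* 191 (2022) 307–345.

[2] L.E. Baum and M. Katz, Convergence rates in the law of large numbers, *Trans. Amer. Math. Soc.* 120 (1965) 108–123.

[3] B. Bercu and A. Touati, Exponential inequalities for self-normalized martingales with applications, *Ann. Appl. Probab.* 18 (2008) 1848–1869.

[4] H. Bonnel and J. Collonge, Stochastic optimization over a Pareto set associated with a stochastic multi-objective optimization problem, *J. Optim. Theory Appl.* 162 (2014) 405–427.

[5] D.A. Darling and H. Robbins, Iterated logarithm inequalities, *Proc. Natl. Acad. Sci. USA* 57 (1967) 1188–1192.

[6] B. Delyon, Exponential inequalities for sums of weakly dependent variables, *Electron. J. Probab.* 14 (2009) 752–779.

[7] U. Einmahl and D. Li, Characterization of LIL behavior in Banach space, *Trans. Amer. Math. Soc.* 360 (2008) 6677–6693.

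[8] J. Fliege and H.F. Xu, Stochastic multiobjective optimization: sample average approximation and applications, *J. Optim. Theory Appl.* 151 (2011) 135–162.

[9] D.Kh. Fuk and S.V. Nagaev, Probability inequalities for sums of independent random variables, *Theory Probab. Appl.* 16 (1971) 643–660.

[10] S.R. Howard, A. Ramdas, J. McAuliffe and J. Sekhon, Time-uniform, nonparametric, nonasymptotic confidence sequences, *Ann. Statist.* 49 (2021) 1055–1080.

[11] J. Kuelbs, A strong convergence theorem for Banach space valued random variables, *Ann. Probab.* 4 (1976) 744–771.

[12] C.G. Liu, K.F. Ng and W.H. Yang, Merit functions in vector optimization, *Math. Program.* 119 (2009) 215–237.

[13] H.D. Nguyen, J. Westerhout and X. Guo, On rates of convergence for sample average approximations without smoothness, arXiv:2604.25153, 2026.

[14] R.I. Oliveira and P. Thompson, Sample average approximation with heavier tails I: non-asymptotic bounds with weak assumptions and stochastic constraints, *Math. Program.* 199 (2023) 1–48.

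[15] H. Tanabe, Merit functions for multiobjective optimization and convergence rates analysis of multiobjective proximal gradient methods, Kyoto University, 2019.

[16] A.W. van der Vaart and J.A. Wellner, *Weak Convergence and Empirical Processes*, Springer, New York, 1996.

[17] J. Ville, *Étude critique de la notion de collectif*, Gauthier-Villars, Paris, 1939.

[18] Y. Zhao, L. Chen and X. Yang, A sample average approximation method based on a gap function for stochastic multiobjective optimization problems, *Pac. J. Optim.* 17 (2021) 681–694.
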